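# Sampling split common fixed point sets of positive Gaussian measure for infinite families of demicontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for the split common fixed point problem select a single solution. We show that Gaussian noise in the viscosity step turns the algorithm of Hanjing and Suantai into a sampler of the solution set $\Gamma$. We work in separable Hilbert spaces. The strongly positive operator $B$ has a trace class inverse, and the viscosity term is a Lipschitz gradient $\nabla h$ satisfying a one-sided growth bound. If $\Gamma$ has positive measure under $\gamma=N(0,B^{-1})$, the laws of the iterates converge in Wasserstein distance to $e^h\gamma$ conditioned on $\Gamma$, and weighted averages converge strongly to a solution almost surely. The demicontractive mappings need only be Borel measurable. Neither demiclosedness nor contractivity of $\nabla h$ is required. We also prove a converse. If $\gamma(\Gamma)=0$, every method that reads the constraints one at a time and is correct on polyhedra fails on some description of $\Gamma$: its laws diverge or collapse onto an affine subspace contained in $\Gamma$.

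**MSC:** 47H09; 47J25; 60J22; 65C05

**Keywords:** Split common fixed point problem; Demicontractive mappings; Viscosity method; Langevin algorithm; Gaussian measure

## 1 Introduction

Throughout, $H_1$ and $H_2$ are real separable Hilbert spaces, $I$ is the identity, and $F(T)$ is the fixed point set of a mapping $T$.

Given closed convex sets $C\subset H_1$, $Q\subset H_2$ and a bounded linear operator $A:H_1\to H_2$, the *split feasibility problem* of Censor and Elfving [1] asks for
$$x\in C\quad\text{with}\quad Ax\in Q.\tag{1}$$
It models inverse problems in which $C$ expresses prior knowledge and $Q$ expresses agreement with the data up to a tolerance. Censor and Segal [2] described the two sets by mappings and obtained the *split common fixed point problem*
$$x\in F(U)\quad\text{with}\quad Ax\in F(S).\tag{2}$$
Moudafi [3] gave a weakly convergent method for (2) with demicontractive mappings. Eslamian and Eslamian [4] obtained strong convergence for finite quasi-nonexpansive families and two operators.

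In 2018, Hanjing and Suantai [5] considered three infinite demicontractive families, bounded linear operators $A_1,A_2:H_1\to H_2$, and the solution set
$$\Gamma=\Big\{x\in\bigcap_{i=1}^\infty F(U_i):\ A_1x\in\bigcap_{i=1}^\infty F(S_i),\ A_2x\in\bigcap_{i=1}^\infty F(T_i)\Big\}.\tag{3}$$
Their algorithm computes the finite sums
$$\begin{cases}u_n=x_n+\delta_n\sum_{i=1}^n\alpha_{n,i}A_1^*(S_i-I)A_1x_n,\\ v_n=u_n+\theta_n\sum_{i=1}^n\beta_{n,i}A_2^*(T_i-I)A_2u_n,\\ y_n=v_n+\tau_n\sum_{i=1}^n\eta_{n,i}(U_i-I)v_n,\end{cases}\tag{4}$$
and then takes a viscosity step of Marino–Xu type [6],
$$x_{n+1}=\sigma_nf(y_n)+(I-\sigma_nB)y_n.\tag{5}$$
They proved strong convergence to a point $x^*\in\Gamma$ when $f$ is a suitable contraction and all $S_i-I$, $T_i-I$, $U_i-I$ are demiclosed at zero. If $f=\nabla h$, then $x^*$ minimizes $\frac12\langle Bx,x\rangle-h(x)$ over $\Gamma$.

For one quasi-nonexpansive mapping, Bauschke, Chen and Wang [7] weakened demiclosedness to a closedness condition by projecting onto a growing intersection of half-spaces. Infinite families can now be activated at random [8, 9]. All these methods return one point. In an inverse problem with tolerances, however, $\Gamma$ is large, and one point does not show how far the data determine the unknown. Persistent noise leads to invariant measures [10], but these depend in general on the mappings and not only on $\Gamma$.

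**Question.** Can the steps (4) produce a prescribed probability distribution on $\Gamma$, whichever demicontractive mappings describe it? For which sets $\Gamma$ is this possible?

We keep (4) and replace (5) by
$$x_{n+1}=e^{-\sigma_nB}\big(y_n+\sigma_nf(y_n)\big)+\zeta_n,\qquad \zeta_n\sim N\big(0,B^{-1}(I-e^{-2\sigma_nB})\big),\tag{6}$$
with independent $\zeta_n$. We assume that $B^{-1}$ is of trace class, so $B$ is unbounded when $\dim H_1=\infty$. We also assume that $f=\nabla h$ is Lipschitz and satisfies a one-sided growth bound. Put $\gamma=N(0,B^{-1})$ and, for Borel sets $K$ with $\gamma(K)>0$,
$$\pi_K(dx)=\frac{1_K(x)e^{h(x)}\gamma(dx)}{\int_Ke^h\,d\gamma}.\tag{7}$$

Theorem 3.5 shows that if $\gamma(\Gamma)>0$, the laws of the iterates converge to $\pi_\Gamma$ under the control conditions of [5]. The mappings may be discontinuous and not demiclosed, $h$ may be nonconcave, and $\Gamma$ may have empty interior. Theorem 3.11 shows that if $\gamma(\Gamma)=0$, then no sequential method that is correct on polyhedra avoids both divergence and collapse on all descriptions of $\Gamma$. It rests on a general form of the Borel–Kolmogorov paradox for convex sets, which we derive from Brouwer's theorem.

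The closest earlier results concern projected and proximal Langevin algorithms [11–14]. They are finite-dimensional and use metric projections or proximal mappings. In Hilbert space, continuous-time reflected processes were constructed in [15, 16]. A demicontractive mapping gives no control of the distance between two orbits, so the usual coupling of two runs is unavailable.

We borrow three ideas. The entropy inequality for the noise step comes from the analysis of Langevin algorithms by Durmus, Majewski and Miasojedow [17]; see also [18]. The use of a Moreau envelope as a Lyapunov function is due to Davis and Drusvyatskiy [19]. The conditioning argument in Lemma 3.2 follows Marton [20].

## 2 Preliminaries

We write $H=H_1$ and use the following notation.

(i) $\mathcal P_2$ is the set of Borel probability measures $\nu$ on $H$ with $M(\nu)=\int\|x\|^2d\nu<\infty$, and $\mathcal P_2(\Gamma)$ consists of those with $\nu(\Gamma)=1$. The Wasserstein distance is given by $W^2(\nu,\mu)=\min\mathbb E\|x-z\|^2$ over couplings $x\sim\nu$, $z\sim\mu$.

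(ii) *Narrow* convergence means convergence against bounded continuous functions. We write $\|\cdot\|_{TV}$ for total variation, $\mathrm{KL}$ for relative entropy, and $\operatorname{Ent}\nu=\mathrm{KL}(\nu|\gamma)$.

(iii) $t_n=\sum_{k<n}\sigma_k$. In estimates, $C$ is a constant that may change from line to line.

Two assumptions are in force throughout.

**(A1)** $B$ is self-adjoint, with an orthonormal eigenbasis $\{e_k\}$ and eigenvalues at least $\xi>0$, and $\operatorname{tr}B^{-1}<\infty$.

**(A2)** $f=\nabla h$ is $L$-Lipschitz for some $L>0$, and $\langle f(x),x\rangle\le\rho\|x\|^2+C$ for some $\rho\in[0,\xi)$.

Fix $\rho_1\in(\rho,\xi)$. Integrating $f$ along rays gives
$$|h(x)|\le C(1+\|x\|^2),\qquad h(x)\le\tfrac{\rho_1}2\|x\|^2+C.\tag{8}$$
Also $\int e^{r\|x\|^2/2}d\gamma<\infty$ for $r<\xi$. Hence $e^h\in L^1(\gamma)$, and the measures (7) have finite moments and finite entropy. Let $p_d$ be the orthogonal projection onto the span of $e_1,\dots,e_d$, with $p_d=I$ if $d\ge\dim H$.

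**Definition 2.1** Let $k\in[0,1)$. A self-mapping $T$ of a Hilbert space is *$k$-demicontractive* if $F(T)\ne\emptyset$ and
$$\|Tx-z\|^2\le\|x-z\|^2+k\|x-Tx\|^2\quad\text{for all }x\text{ and all }z\in F(T).$$

In this case $F(T)=\bigcap_x\{z:2\langle x-Tx,x-z\rangle\ge(1-k)\|x-Tx\|^2\}$. Thus the set (3) is closed and convex.

**Lemma 2.2** ([5, Lemma 3.2]) *Let $T_1,\dots,T_n$ be $k$-demicontractive, $A$ bounded and linear, $\delta>0$, and $\alpha_i\ge0$ with $\sum_i\alpha_i=1$. If $Az\in\bigcap_iF(T_i)$, then*
$$\Big\|x+\delta\sum_i\alpha_iA^*(T_i-I)Ax-z\Big\|^2\le\|x-z\|^2-\delta(1-k-\delta\|A\|^2)\sum_i\alpha_i\|(T_i-I)Ax\|^2.$$

**Lemma 2.3** ([21, 22])

(i) *$\int g\,d\nu\le\mathrm{KL}(\nu|\mu)+\log\int e^gd\mu$ for $g\in L^1(\nu)$.*

(ii) *$\mathrm{KL}$ is jointly lower semicontinuous for narrow convergence and does not increase under measurable maps. Sublevel sets of $\mathrm{KL}(\cdot|\mu)$ are tight, and $2\|\nu-\mu\|_{TV}^2\le\mathrm{KL}(\nu|\mu)$.*

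(iii) *Narrow convergence with bounded fourth moments implies convergence in $W$. Convergence in $W$ implies convergence of the integrals of continuous functions of quadratic growth.*

Put $\Sigma_t=B^{-1}(I-e^{-2tB})$, so that $\|\Sigma_t\|\le2t$. Let $\mathcal O_t\lambda$ be the law of $e^{-tB}x+\zeta$, where $x\sim\lambda$ and $\zeta\sim N(0,\Sigma_t)$ are independent. This is the Ornstein–Uhlenbeck (OU) semigroup, and it is reversible with respect to $\gamma$.

**Lemma 2.4** ([23–26])

(i) *$\gamma$ is positive on nonempty open sets and vanishes on proper closed affine subspaces. It is log-concave: $\gamma(K)\ge\gamma(K_0)^{1-t}\gamma(K_1)^t$ for Borel sets with $K\supset(1-t)K_0+tK_1$ and $0<t<1$.*

(ii) *$W^2(\nu,N(0,\Sigma))\le2\|\Sigma\|\,\mathrm{KL}(\nu|N(0,\Sigma))$ for every trace class covariance $\Sigma$.*

(iii) *The stationary OU process has continuous paths in $H$. If $\mu\ll\gamma$, then $\|\mathcal O_t\mu-\mu\|_{TV}\to0$ as $t\to0$.*

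**Lemma 2.5** ([15, 21]) *Let $\lambda,\mu\in\mathcal P_2$ with $\operatorname{Ent}\mu<\infty$, and let $t>0$. For $(a,s)=(1,t)$, and also for $(a,s)=(e^{-\xi t},(1-e^{-\xi t})/\xi)$,*
$$W^2(\mathcal O_t\lambda,\mu)+2s\operatorname{Ent}(\mathcal O_t\lambda)\le aW^2(\lambda,\mu)+2s\operatorname{Ent}\mu.\tag{9}$$

*Proof* In finite dimension, [21, Sect. 11.2] gives
$$\tfrac12\tfrac d{dt}W^2(\mathcal O_t\lambda,\mu)+\tfrac\xi2W^2(\mathcal O_t\lambda,\mu)\le\operatorname{Ent}\mu-\operatorname{Ent}(\mathcal O_t\lambda),$$
and $\operatorname{Ent}(\mathcal O_t\lambda)$ is nonincreasing. Integrate, with or without the term containing $\xi$. In general, apply this to the images of the measures under $p_d$, which commutes with $B$, and let $d\to\infty$. The distances converge, and the entropies are handled by Lemma 2.3(ii). □

## 3 Results and discussion

Let $\{S_i\}$ and $\{T_i\}$ on $H_2$, and $\{U_i\}$ on $H_1$, be families of Borel measurable $k_1$-, $k_2$- and $k_3$-demicontractive mappings, respectively. We use the following control conditions.

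**(C1)** The weights are nonnegative, and $\sum_{i\le n}\alpha_{n,i}=\sum_{i\le n}\beta_{n,i}=\sum_{i\le n}\eta_{n,i}=1$.

**(C2)** For each $i$, the lower limits of $\alpha_{n,i}$, $\beta_{n,i}$ and $\eta_{n,i}$ as $n\to\infty$ are positive.

**(C3)** $\sigma_n\in(0,1]$, $\sigma_n\to0$, and $\sum_n\sigma_n=\infty$.

**(C4)** The sequences $\delta_n,\theta_n,\tau_n$ have positive infima, and
$$\sup_n\delta_n\|A_1\|^2<1-k_1,\qquad\sup_n\theta_n\|A_2\|^2<1-k_2,\qquad\sup_n\tau_n<1-k_3.$$

The first lemma contains all that we need about the mappings.

**Lemma 3.1** *Assume* (C1)–(C4), *and let $V_n$ be the mapping $x_n\mapsto y_n$ defined by* (4). *There are Borel functions $D_n\ge0$ such that $\|V_nx-z\|^2\le\|x-z\|^2-D_n(x)$ for $x\in H$, $z\in\Gamma$, and $\liminf_nD_n(x)>0$ for each $x\notin\Gamma$.*

*Proof* Let $u,v$ be the intermediate points obtained from $x$. By Lemma 2.2 and (C4), the inequality holds with a fixed positive multiple of
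$$\sum_{i\le n}\big(\alpha_{n,i}\|(S_i-I)A_1x\|^2+\beta_{n,i}\|(T_i-I)A_2u\|^2+\eta_{n,i}\|(U_i-I)v\|^2\big).$$
Let $x\notin\Gamma$. If some $S_i$ moves $A_1x$, use (C2). Otherwise $u=x$ for every $n$, and (C2) applies if some $T_i$ moves $A_2x$. In the remaining case $v=x$ for every $n$, and some $U_i$ moves $x$. □

Until Remark 3.8 we assume (C3) and $\gamma(\Gamma)>0$. We put $\pi=\pi_\Gamma$ and $Z=\int_\Gamma e^hd\gamma$. To cover the corollaries at the same time, we study the scheme
$$x_{n+1}=e^{-\sigma_nB}\big(y_n+\sigma_nf_n(y_n)\big)+\zeta_n,\qquad y_{n+1}=V_{n+1}x_{n+1}.\tag{10}$$
Here $\mathbb E\|y_1\|^4<\infty$, each $V_n$ is drawn from finitely many Borel mappings, and $y_1,\zeta_1,V_2,\zeta_2,\dots$ are independent. We require three properties.

**(V1)** Every realization satisfies $\|V_nx-z\|\le\|x-z\|$ for $x\in H$, $z\in\Gamma$.

**(V2)** There are Borel functions $D_n\ge0$ with $\mathbb E\|V_nx-z\|^2\le\|x-z\|^2-D_n(x)$ for $x\in H$, $z\in\Gamma$, and $D_{n+1}(x)/\sigma_n\to\infty$ for $x\notin\Gamma$.

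**(V3)** The $f_n$ are Borel, and $\|f_n(y)-f(y)\|\le\varepsilon_n(1+\|y\|)$ with $\varepsilon_n\to0$.

By Lemma 3.1, the algorithm (4), (6) is such a scheme. Note that $V_n=I$ and $D_n=0$ on $\Gamma$.

If $y_n$ has law $\lambda\in\mathcal P_2$, let $\lambda'$, $\nu=\mathcal O_{\sigma_n}\lambda'$ and $\lambda^+$ denote the laws of $y_n+\sigma_nf_n(y_n)$, $x_{n+1}$ and $y_{n+1}$. For $\mu\in\mathcal P_2(\Gamma)$, applying (V2) to an optimal coupling gives
$$W^2(\lambda^+,\mu)\le W^2(\nu,\mu)-\int D_{n+1}\,d\nu.\tag{11}$$
If $(y,z)$ is an optimal coupling of $\lambda$ and $\mu$, expanding the square gives
$$W^2(\lambda',\mu)\le W^2(\lambda,\mu)+2\sigma_n\mathbb E\langle f(y),y-z\rangle+o(\sigma_n)\big(1+M(\lambda)+M(\mu)\big),\tag{12}$$
where $o(\sigma_n)$ does not depend on the measures.

**Lemma 3.2** *There are $c,C>0$ such that, for all $n\ge m$ and $y\in H$, scheme* (10) *started at $y_m=y$ satisfies*
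$$\mathbb E\|y_n\|^2\le C\big(1+e^{-c(t_n-t_m)}\|y\|^2\big),\qquad\mathbb E\|y_n\|^4\le C(1+\|y\|^4).$$

*Proof* By (A2) and Young's inequality,
$$\langle f(y),y-z\rangle\le\rho_1\|y-z\|^2+C(1+\|z\|^2).$$
Lemma 2.3(i), with $g=r\|\cdot\|^2/2$ and $\rho_1<r<\xi$, gives $2\operatorname{Ent}\nu\ge\rho_1W^2(\nu,\pi)-C$. Insert these bounds into (12) and (9) at step $k$, with $\mu=\pi$ and $s_k=(1-e^{-\xi\sigma_k})/\xi$:
$$(1+\rho_1s_k)W^2(\nu,\pi)\le e^{-\xi\sigma_k}\big(1+2\rho_1\sigma_k+o(\sigma_k)\big)W^2(\lambda,\pi)+C\sigma_k.$$
With $c=(\xi-\rho_1)/3$, there is therefore $k_0$ such that $2c\sigma_k<1$ and
$$W^2(\nu,\pi)\le(1-2c\sigma_k)W^2(\lambda,\pi)+C\sigma_k\qquad(k\ge k_0,\ \lambda\in\mathcal P_2).\tag{13}$$

Let $\mathcal A$ be an event of positive probability determined by $y_n$, and put $\mathbb Q=\mathbb P(\cdot|\mathcal A)$. Consider the conditional $\mathbb Q$-law of $\zeta_k$ given the preceding random choices. Let $\kappa_k$ be the $\mathbb Q$-mean of its relative entropy with respect to $N(0,\Sigma_{\sigma_k})$. The chain rule for relative entropy gives $\sum_k\kappa_k\le-\log\mathbb P(\mathcal A)$.

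Take $\lambda$ to be the $\mathbb Q$-law of $y_k$, and put $w_k=W^2(\lambda,\pi)$. By Lemma 2.4(ii) and the joint convexity of $W^2$, the $\mathbb Q$-law of $x_{k+1}$ has squared distance at most $4\sigma_k\kappa_k$ from $\nu$. Hence (V1) and (13) give, for $k\ge k_0$,
$$w_{k+1}\le(1+c\sigma_k)W^2(\nu,\pi)+\Big(1+\frac1{c\sigma_k}\Big)4\sigma_k\kappa_k\le(1-c\sigma_k)w_k+C\sigma_k+C\kappa_k.$$
For the finitely many $k<k_0$ we have $w_{k+1}\le C(w_k+1+\kappa_k)$. Iteration yields
$$\mathbb E[\|y_n\|^2\mid\mathcal A]\le C\big(1+e^{-c(t_n-t_m)}\|y\|^2-\log\mathbb P(\mathcal A)\big).$$
The sure event gives the first assertion. The event $\mathcal A=\{\|y_n\|^2>C(1+\|y\|^2+u)\}$ must have probability at most $e^{-u}$, which gives the second. □

Our Lyapunov function is
$$\Psi(\lambda)=\inf_{\mu\in\mathcal P_2(\Gamma)}\Big\{\mathrm{KL}(\mu|\pi)+\frac L2W^2(\lambda,\mu)\Big\}.$$
We have $0\le\Psi\le\frac L2W^2(\cdot,\pi)$. The function $\sqrt\Psi$ is Lipschitz for $W$, being an infimum of $\sqrt{L/2}$-Lipschitz functions. The next lemma takes the place of the contraction hypothesis.

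**Lemma 3.3** *If $\nu\in\mathcal P_2(\Gamma)$ and $\mathrm{KL}(\nu|\pi)\le\Psi(\nu)$, then $\nu=\pi$.*

*Proof* Write $\nu=g\pi$. The support $S$ of $\pi$ is that of $\gamma|_\Gamma$, and it is convex by log-concavity. For $u>0$, let $S_u^+$ and $S_u^-$ be the supports of the restrictions of $\pi$ to $\{g\ge u\}$ and $\{g\le u\}$. Then $S=S_u^+\cup S_u^-$. We claim that
$$\log(u/u')\le\tfrac L2\|x-x'\|^2\qquad(u>u'>0,\ x\in S_u^+,\ x'\in S_{u'}^-).\tag{14}$$

Let $K$ be the part of $\{g\ge u\}$ within distance $r$ of $x$, and $K'$ the part of $\{g\le u'\}$ within distance $r$ of $x'$. For small $s>0$,
$$\mu_s=\nu-s\pi(\cdot|K)+s\pi(\cdot|K')$$
belongs to $\mathcal P_2(\Gamma)$, and $W^2(\nu,\mu_s)\le s(\|x-x'\|+2r)^2$. Convexity of $t\log t$ gives
$$\mathrm{KL}(\mu_s|\pi)-\mathrm{KL}(\nu|\pi)\le s\log\frac{u'+s/\pi(K')}{u-s/\pi(K)}.$$
By hypothesis, the left side is at least $-\frac L2W^2(\nu,\mu_s)$. Divide by $s$, let $s\to0$, and then let $r\to0$. This proves (14).

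Suppose that $g$ is not almost everywhere constant. Then there are $a>a'>0$, $x\in S_a^+$ and $x'\in S_{a'}^-$. Put $z_k=x+\frac kN(x'-x)\in S$ and $u_k=a(a'/a)^{k/N}$, where $N\log(a/a')>\frac L2\|x-x'\|^2$. By (14), $z_k\in S_{u_k}^+$ implies $z_{k+1}\notin S_{u_{k+1}}^-$, and hence $z_{k+1}\in S_{u_{k+1}}^+$. Induction gives $x'\notin S_{a'}^-$, a contradiction. □

Let $\mathcal K_R=\{\lambda\in\mathcal P_2:\int\|x\|^4d\lambda\le R\}$.

**Lemma 3.4** *Fix $R>0$. Uniformly for $\lambda\in\mathcal K_R$, step $n$ satisfies*
$$\Psi(\lambda^+)\le\Psi(\lambda)+L\sigma_n\big[\Psi(\lambda)-G_n(\lambda)+o(1)\big],\tag{15}$$
*where*
$$G_n(\lambda)=\operatorname{Ent}\nu+\frac1{2\sigma_n}\int D_{n+1}\,d\nu-\int h\,d\lambda+\log Z.$$
*Moreover, for each $\varepsilon>0$ there are $c>0$ and $n_0$ such that*
$$\Psi(\lambda^+)\le\max\{\varepsilon,\Psi(\lambda)-c\sigma_n\}\qquad(n\ge n_0,\ \lambda\in\mathcal K_R).\tag{16}$$

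*Proof* Choose $\mu$ attaining $\Psi(\lambda)$ to within $\sigma_n^2$. Both $M(\mu)$ and $\mathrm{KL}(\mu|\pi)$ are bounded in terms of $R$. Since $f$ is $L$-Lipschitz,
$$\langle f(y),y-z\rangle\le h(y)-h(z)+\tfrac L2\|y-z\|^2.$$
Also $\mathrm{KL}(\mu|\pi)=\operatorname{Ent}\mu-\int h\,d\mu+\log Z$. Combining (11), (12) and (9) with $(a,s)=(1,\sigma_n)$, we obtain
$$W^2(\lambda^+,\mu)\le(1+L\sigma_n)W^2(\lambda,\mu)+2\sigma_n\big[\mathrm{KL}(\mu|\pi)-G_n(\lambda)\big]+o(\sigma_n).$$
Multiplying by $L/2$ and adding $\mathrm{KL}(\mu|\pi)$ proves (15).

Suppose that (16) fails. Then there are $n_j\to\infty$ and $\lambda_j\in\mathcal K_R$ such that, at step $n_j$,
$$\Psi(\lambda_j^+)>\max\{\varepsilon,\Psi(\lambda_j)-\sigma_{n_j}/j\}.\tag{17}$$
Let $\nu_j,\mu_j$ be the corresponding measures, and put $\Delta_j=D_{n_j+1}/(2\sigma_{n_j})$. By (15),
$$G_{n_j}(\lambda_j)\le\Psi(\lambda_j)+o(1).\tag{18}$$
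In particular, $\operatorname{Ent}\nu_j+\int\Delta_j\,d\nu_j\le C$. The $\nu_j$ are thus tight, and their fourth moments are bounded. Passing to a subsequence, we have $\nu_j\to\bar\nu$ in $W$.

*The limit is carried by $\Gamma$.* For $a>0$, Lemma 2.3(i) gives
$$a\,\nu_j(\Gamma^c)\le C+\log\int\exp(a1_{\Gamma^c}-\Delta_j)\,d\gamma.$$
By (V2) and dominated convergence, the integral tends to $\gamma(\Gamma)\le1$. Since $a$ is arbitrary, $\nu_j(\Gamma)\to1$. As $\Gamma$ is closed, $\bar\nu(\Gamma)=1$. This step replaces demiclosedness.

*The measures $\lambda_j$ have the same limit.* Let $(y^j,z^j)$ be an optimal coupling of $\lambda_j$ and $\mu_j$. Obtain $x^j\sim\nu_j$ from $y^j$ by (10), and put $r^j=y^j-x^j$. The $r^j$ are bounded in $L^4$, and $p_dr^j\to0$ in $L^2$ for each $d$.

The variables $x^j-z^j$ are bounded in $L^2$. They are tight because $\operatorname{Ent}\nu_j$ and $\mathrm{KL}(\mu_j|\pi)$ are bounded. Hence $(I-p_d)(x^j-z^j)\to0$ in $L^{4/3}$ as $d\to\infty$, uniformly in $j$. Hölder's inequality now gives $\mathbb E\langle r^j,x^j-z^j\rangle\to0$. Therefore, using (11),
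$$\Psi(\lambda_j^+)\le\Psi(\nu_j)\le\mathrm{KL}(\mu_j|\pi)+\tfrac L2\mathbb E\|x^j-z^j\|^2=\Psi(\lambda_j)-\tfrac L2\mathbb E\|r^j\|^2+o(1).$$
By (17), $\mathbb E\|r^j\|^2\to0$ and $\Psi(\bar\nu)\ge\varepsilon$. In particular, $\lambda_j\to\bar\nu$ in $W$.

We can now pass to the limit in (18), using Lemma 2.3 and (8). This gives $\mathrm{KL}(\bar\nu|\pi)\le\Psi(\bar\nu)$. By Lemma 3.3, $\bar\nu=\pi$, which contradicts $\Psi(\bar\nu)\ge\varepsilon$. □

We can now prove the convergence theorem.

**Theorem 3.5** *Let $H_1,H_2$ be real separable Hilbert spaces, and let $A_1,A_2:H_1\to H_2$ be bounded linear operators. Let $\{S_i\}$, $\{T_i\}$, $\{U_i\}$ be families of Borel measurable $k_1$-, $k_2$-, $k_3$-demicontractive mappings. Assume* (A1), (A2), (C1)–(C4) *and $\gamma(\Gamma)>0$. For any $x_1\in H_1$, the sequences generated by* (4) *and* (6) *have the following properties.*

(i) *The laws of $x_n$ and of $y_n$ converge to $\pi_\Gamma$ in $W$.*

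(ii) *For every Lipschitz mapping $g$ from $H_1$ into a separable Hilbert space, almost surely,*
$$\frac{\sum_{k\le n}\sigma_kg(y_k)}{\sum_{k\le n}\sigma_k}\to\int g\,d\pi_\Gamma\quad\text{in norm}.$$
*In particular, the weighted averages of the $y_k$ converge strongly to $\int x\,d\pi_\Gamma\in\Gamma$.*

(iii) *If $\Gamma$ has nonempty interior, the law of $y_n$ converges to $\pi_\Gamma$ in total variation, so $\mathbb P(y_n\in\Gamma)\to1$. More generally, this holds whenever the OU process with initial law $\pi_\Gamma$ almost surely stays in $\Gamma$ for a positive time.*

*Proof* We prove the assertions for every scheme (10). Let $\lambda_n$ and $\nu_n$ be the laws of $y_n$ and $x_n$.

(i) By Lemma 3.2, all $\lambda_n$ lie in one set $\mathcal K_R$. Thus (16) and (C3) give $\Psi(\lambda_n)\to0$.

Any sequence in $\mathcal K_R$ on which $\Psi$ tends to zero converges to $\pi$ in $W$. Indeed, it is asymptotic in $W$ to a sequence whose relative entropy with respect to $\pi$ tends to zero. It therefore converges narrowly, and Lemma 2.3(iii) applies.

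Hence $\lambda_n\to\pi$. Since $\mathcal O_t$ is nonexpansive for $W$,
$$W(\nu_{n+1},\pi)\le W(\lambda_n,\pi)+C\sigma_n+W(\mathcal O_{\sigma_n}\pi,\pi)\to0.$$

(ii) For each $\varepsilon>0$ there are integers $T$ and $m^*$ such that
$$W\big(\operatorname{Law}(y_n\mid y_m=y),\pi\big)\le\varepsilon(1+\|y\|)\qquad(m\ge m^*,\ t_n-t_m\ge T-1).\tag{19}$$
For large $\|y\|$ this follows from the first bound of Lemma 3.2. For $y$ in a ball it follows from the second bound, (16) and the argument in (i).

Let $J_j=\{k:j\le t_k<j+1\}$ and $m_j=\min J_j$. These blocks are nonempty, and $\sum_{k\in J_j}\sigma_k\le2$. Let $\mathcal F_j$ be generated by the $y_k$ with $k\le m_j$. If $\{Y_j\}$ is bounded in $L^2$ and $Y_j$ is $\mathcal F_{j+1}$-measurable, then
$$\frac1N\sum_{j\le N}\big(Y_{j+T}-\mathbb E[Y_{j+T}|\mathcal F_j]\big)\to0\quad\text{almost surely}.\tag{20}$$
This is the strong law for Hilbert-valued martingale differences, applied to each residue class modulo $T+1$.

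First take $Y_j=\|y_{m_j}\|$ and $\varepsilon=1/2$. By (19), $\mathbb E[Y_{j+T}|\mathcal F_j]\le C+Y_j/2$ for large $j$. Hence (20) gives
$$\limsup_N\frac1N\sum_{j\le N}\|y_{m_j}\|\le2C\quad\text{almost surely}.$$

Next normalize $g$ to be 1-Lipschitz with $\int g\,d\pi=0$, and take $Y_j=\sum_{k\in J_j}\sigma_kg(y_k)$. For arbitrary $\varepsilon$, (19) gives $\|\mathbb E[Y_{j+T}|\mathcal F_j]\|\le2\varepsilon(1+\|y_{m_j}\|)$ for large $j$. Using (20) and letting $\varepsilon\to0$, we get $N^{-1}\sum_{j\le N}Y_j\to0$ almost surely.

An incomplete last block is negligible. Indeed, $\sum_{k\in J_j}\sigma_k\|g(y_k)\|$ is bounded in $L^2$, so it is $o(j)$ almost surely by the Borel–Cantelli lemma. The mean of $\pi$ lies in $\Gamma$ because $\Gamma$ is closed and convex.

(iii) Let $\chi(\theta)$ be the probability that the OU process with initial law $\pi$ leaves $\Gamma$ by time $\theta$. The general hypothesis says that $\chi(\theta)\to0$ as $\theta\to0$.

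If $\Gamma$ has interior points, this follows from path continuity and $\gamma(\partial\Gamma)=0$. To see the latter, cover $\partial\Gamma$ by the sets $\{x\in\partial\Gamma:x+v\in\operatorname{int}\Gamma\}$, with $v$ in a countable dense set of finite combinations of the $e_k$. Each such set meets every line parallel to $v$ at most once, so it is null by Fubini's theorem.

Let $\tilde\pi_n$ be the probability measure $Z_n^{-1}\exp(h-D_{n+1}/(2\sigma_n))\gamma$. By dominated convergence, $Z_n\to Z$ and $\|\tilde\pi_n-\pi\|_{TV}\to0$. By (i), $G_n(\lambda_n)=\mathrm{KL}(\nu_{n+1}|\tilde\pi_n)+o(1)$. Thus (15) becomes
$$L\sigma_k\,\mathrm{KL}(\nu_{k+1}|\tilde\pi_k)\le\Psi(\lambda_k)-\Psi(\lambda_{k+1})+o(\sigma_k).$$
Fix $\theta>0$ and sum over the $k<n$ with $t_n-t_k\le\theta$. The right side tends to zero, while the sum of the $\sigma_k$ tends to $\theta$. Hence there are $m=m(n)\le n$ with $t_n-t_m\le\theta$ and $\|\nu_m-\pi\|_{TV}\to0$. Since $V_m=I$ on $\Gamma$, also $\|\lambda_m-\pi\|_{TV}\to0$.

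Between $m$ and $n$, compare the scheme with the one in which the $f_k$ are replaced by zero. The Cameron–Martin formula and the bound $\Sigma_t^{-1}e^{-2tB}\le(2t)^{-1}I$ show that the relative entropy of the two path laws is at most
$$\frac14\sum_{k=m}^{n-1}\sigma_k\mathbb E\|f_k(y_k)\|^2\le C\theta.$$
Changing the initial law from $\lambda_m$ to $\pi$ costs $o(1)$ in total variation. The resulting chain can be coupled to agree with the OU process at the times $t_k-t_m$, except with probability $\chi(\theta)$. Therefore
$$\limsup_n\|\lambda_n-\pi\|_{TV}\le C\sqrt\theta+\chi(\theta)+\sup_{t\le\theta}\|\mathcal O_t\pi-\pi\|_{TV}.$$
Let $\theta\to0$ and use Lemma 2.4(iii). □

One mapping from each family per step is enough.

**Corollary 3.6** *Theorem* 3.5 *remains true if each sum in* (4) *is replaced by a single unweighted term. The three indices are drawn with probabilities $\alpha_{n,i}$, $\beta_{n,i}$, $\eta_{n,i}$, independently of each other and of all other random choices.*

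*Proof* Lemma 2.2 applies to each realization and gives (V1). Taking expectations gives the inequality in (V2). The three cases in the proof of Lemma 3.1 are unchanged. □

In finite dimension one may simply add noise to (5).

**Corollary 3.7** *Under the hypotheses of Theorem* 3.5, *let $H_1=\mathbb R^d$ and replace* (6) *by*
$$x_{n+1}=\sigma_nf(y_n)+(I-\sigma_nB)y_n+\sqrt{2\sigma_n}\,w_n,$$
*where the $w_n$ are independent standard Gaussian vectors. Then the law of $y_n$ converges, in $W$ and in total variation, to the law with density proportional to $1_\Gamma(x)\exp(h(x)-\frac12\langle Bx,x\rangle)$.*

*Proof* Discard finitely many steps and define $s_n\in(0,1]$ by $1-e^{-2\xi s_n}=2\xi\sigma_n$. Then $s_n/\sigma_n\to1$. Put $\tilde f=f-(B-\xi I)$, which satisfies (A2). The iteration is (10) with operator $\xi I$, steps $s_n$, limit mapping $\tilde f$ and
$$f_n(y)=s_n^{-1}\big[e^{\xi s_n}\big((1-\xi\sigma_n)y+\sigma_n\tilde f(y)\big)-y\big].$$
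Condition (V3) holds because $e^{\xi s_n}(1-\xi\sigma_n)=1+O(\sigma_n^2)$. Finally, a convex set of positive measure in $\mathbb R^d$ has interior points. □

**Remark 3.8** For $f=0$, inequalities (9) and (11) and Lemma 2.3(i) give the explicit estimate
$$W^2(\lambda_{n+1},\pi)\le e^{-\xi\sigma_n}W^2(\lambda_n,\pi)+2s_n\log\frac{\int e^{-D_{n+1}/(2s_n)}d\gamma}{\gamma(\Gamma)},\qquad s_n=\frac{1-e^{-\xi\sigma_n}}\xi.$$
The logarithm tends to zero and never exceeds $\log(1/\gamma(\Gamma))$.

We turn to the necessity of $\gamma(\Gamma)>0$. The key fact is that any finite system of linear inequalities can be rescaled so that its largest violation is of order one with probability bounded below. The constants depend neither on the dimension nor on the number of inequalities.

**Lemma 3.9** *Let $\omega=\gamma(\cdot|K)$, where $K$ is closed and convex with $\gamma(K)>0$. Let $\phi_1,\dots,\phi_N$ be nonconstant continuous affine functions defining distinct half-spaces $\{\phi_k\le0\}$, and suppose that $\omega(\max_k\phi_k\le0)\le1/4$. Then there are $b_k>0$ such that $q=\max\{0,\phi_1/b_1,\dots,\phi_N/b_N\}$ satisfies*
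$$\omega(1/8\le q\le4)\ge1/4.$$

*Proof* For $b\in(0,\infty)^N$, consider the convex cells
$$\Omega_k(b)=\{\phi_k>0\}\cap\bigcap_{l\ne k}\{\phi_k/b_k>\phi_l/b_l\}.$$
Ties have measure zero. Hence the cells partition $\{q>0\}$ up to a null set, and the functions
$$\Phi_k(b)=\int_{\Omega_k(b)}(\phi_k-b_k)\,d\omega$$
are continuous. Let $P$ be the projection onto the box $[\delta,1/\delta]^N$. By Brouwer's theorem there is $b$ with $b=P(b+\Phi(b))$.

If $\Phi_k(b)<0$, then $b_k=\delta$, and Markov's inequality gives $\omega(\Omega_k)\le2\omega(0<\phi_k\le2\delta)$. If $\Phi_k(b)>0$, then $b_k=1/\delta$ and $\omega(\Omega_k)\le\delta\int|\phi_k|\,d\omega$. For small $\delta$, these cells have total measure at most $1/4$. The cells with $\Phi_k(b)=0$ then have total measure at least $1/2$.

On such a cell of positive measure, put $\psi(t)=\omega(q>t\mid\Omega_k)$. Then $\psi(0)=1$ and $\int_0^\infty\psi=1$, so $\psi(4)\le1/4$ and $\psi(1/8)>0$. Since $q$ is affine on the convex cell, $\psi$ is log-concave.

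Write $\psi(1/8)=e^{-a}$. Log-concavity gives $\psi(t)\le e^{-8at}$ for $t\ge1/8$. If $a>0$, it follows that $1\le\frac18+\frac1{8a}$, so $a\le1/7$. Thus $\psi(1/8)-\psi(4)\ge\frac67-\frac14>\frac12$. Summing over the cells proves the lemma. □

Let $\Gamma\ne H$ be any nonempty closed convex set. Let $\mathcal Q$ be the family of finite intersections of closed half-spaces $\{\phi\le0\}$ with $\sup_\Gamma\phi<0$. Its members have nonempty interior, and it is directed by reverse inclusion. By separation and the Lindelöf property, there are half-spaces $E_i=\{\phi_i\le0\}$ of this kind with $\bigcap_iE_i=\Gamma$. Let $\mathrm d$ be the Prokhorov metric, which is complete and induces narrow convergence.

**Lemma 3.10** *Suppose that $\gamma(\Gamma)=0$ and that the net $(\pi_K)_{K\in\mathcal Q}$ converges narrowly to $\bar\pi$. Then $\bar\pi$ is concentrated on a closed affine subspace contained in $\Gamma$.*

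*Proof* Each $E_i$ is closed and eventually contains $K$, so $\bar\pi(E_i)=1$. It suffices to show that each $\phi_i$ is $\bar\pi$-almost surely equal to a constant $c_i\le0$. The required subspace is then $\bigcap_i\{\phi_i=c_i\}$. Fix $i$ and put $\ell=1-\phi_i$, so that $\ell\ge1$ on $E_i$.

Choose a closed ball $\mathbb B$ whose interior has $\bar\pi$-measure greater than $1/2$. Choose $\Pi_j\in\mathcal Q$ with $\Pi_j\subset E_i$, $\pi_{\Pi_j}(\mathbb B)\ge1/2$ and
$$\mathrm d(\pi_K,\bar\pi)\le1/j\qquad(K\in\mathcal Q,\ K\subset\Pi_j).\tag{21}$$
Put $\omega_j=\gamma(\cdot|\Pi_j\cap\mathbb B)$. Since $h$ is bounded on $\mathbb B$, we have $\pi_{\Pi_j}\ge c\,\omega_j$ with $c>0$ independent of $j$.

Since $\gamma(\Gamma)=0$, some finite intersection of the $E_k$ has $\omega_j$-measure at most $1/4$. Lemma 3.9 provides a function $q_j$ with
$$\pi_{\Pi_j}(1/8\le q_j\le4)\ge c/4.$$
The laws of $(x,q_j(x))$ under $\pi_{\Pi_j}$ are tight on $E_i\times[0,\infty]$. Along a subsequence they converge to the law of a pair $(X,Y)$, with $X\sim\bar\pi$ and $\mathbb P(1/8\le Y\le4)\ge c/4$.

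For every $t>0$, both
$$\Pi_j\cap\{q_j\le t\}\qquad\text{and}\qquad\Pi_j\cap\{q_j\le t\ell\}$$
belong to $\mathcal Q$. Apply (21) to the first set. For bounded continuous $g$ and all $t>0$ with $\mathbb P(Y=t)=0$, we get
$$\mathbb E\big[g(X)1_{\{Y\le t\}}\big]=\mathbb P(Y\le t)\int g\,d\bar\pi.$$
Thus $Y$ is independent of $X$. The second set shows in the same way that $Y/\ell(X)$ is independent of $X$.

Consequently, the law of $Y/\ell(x)$ is the same for $\bar\pi$-almost every $x$. If $\ell$ were not almost surely constant, $Y$ and $aY$ would have the same law for some $a>1$. This forces $Y\in\{0,\infty\}$ almost surely, a contradiction. □

A *description* of $\Gamma$ is a sequence of closed half-spaces with intersection $\Gamma$. A *sequential method* is any rule that assigns a Borel probability measure on $H$ to each finite list of half-spaces. Its outputs along a description are the measures assigned to the initial segments.

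The method is *correct on polyhedra* if its outputs converge narrowly to $\pi_K$ along every sequence that has finitely many distinct terms and whose intersection $K$ has nonempty interior. No restriction is placed on its memory or computing power.

**Theorem 3.11** *Assume* (A1) *and* (A2). *Let $\Gamma$ be nonempty, closed and convex, with $\gamma(\Gamma)=0$. For every sequential method that is correct on polyhedra, there is a description of $\Gamma$ along which the outputs either do not converge narrowly, or converge to a measure concentrated on a closed affine subspace contained in $\Gamma$. If $\Gamma$ contains no line, such a measure is a point mass.*

*If $\dim H<\infty$ and $\Gamma$ is not an affine subspace, the description can be chosen so that the outputs do not converge.*

*Proof* Let $K_j\in\mathcal Q$ be decreasing, with $K_j\subset E_j$. List the half-spaces defining $K_1$, then those defining $K_2$, and so on. After listing those of $K_j$, repeat the last one until the output is within distance $1/j$ of $\pi_{K_j}$. Correctness on polyhedra guarantees that this happens. We obtain a description of $\Gamma$ for which a subsequence of the outputs is asymptotic to $\{\pi_{K_j}\}$.

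*Case 1.* The net $(\pi_K)_{K\in\mathcal Q}$ does not converge. Then it is not Cauchy. So there is $\varepsilon>0$ such that every member of $\mathcal Q$ contains two members whose measures are at least $2\varepsilon$ apart. We can therefore choose $K_{j+1}\subset K_j\cap E_{j+1}$ with $\mathrm d(\pi_{K_{j+1}},\pi_{K_j})\ge\varepsilon$. The outputs do not converge.

*Case 2.* The net converges to $\bar\pi$. Choose the $K_j$ so that $\pi_{K_j}\to\bar\pi$. The only possible limit of the outputs is $\bar\pi$, and Lemma 3.10 applies.

Finally, suppose that $\dim H<\infty$ and Case 2 occurs. Intersect $K\in\mathcal Q$ with the set where all coordinates normal to $\operatorname{aff}\Gamma$ have modulus at most $t$. As $t\to0$, the measures (7) converge to the probability measure on $K\cap\operatorname{aff}\Gamma$ with density proportional to $e^{h(x)-\langle Bx,x\rangle/2}$. As $K$ decreases to $\Gamma$, these converge to a measure with support $\Gamma$. Both limits follow from dominated convergence. Hence $\bar\pi$ has support $\Gamma$, and Lemma 3.10 shows that $\Gamma$ is affine. □

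The two theorems combine into a characterization.

**Corollary 3.12** *Assume* (A1) *and* (A2), *and let $\Gamma\ne H_1$ be nonempty, closed and convex. The following are equivalent.*

(a) *$\gamma(\Gamma)>0$.*

(b) *For all operators and Borel demicontractive families with solution set $\Gamma$, all parameters satisfying* (C1)–(C4), *and all $x_1$, the laws of $y_n$ in* (4), (6) *converge narrowly to a measure that is not concentrated on any closed affine subspace contained in $\Gamma$.*

*Proof* Theorem 3.5 and Lemma 2.4(i) show that (a) implies (b). For the converse, fix the parameters, take $S_i=T_i=I$, and let $U_i$ be the projection onto the $i$th half-space of a description. The law of $y_n$ depends only on the first $n$ half-spaces. This is a sequential method, and it is correct on polyhedra by Theorem 3.5. Apply Theorem 3.11. □

## 4 Applications

### 4.1 The split convex inequality problem

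Let $c_i:H_1\to\mathbb R$ and $c_i',c_i'':H_2\to\mathbb R$ be continuous convex functions. Consider
$$\Gamma=\{x:c_i(x)\le0,\ c_i'(A_1x)\le0,\ c_i''(A_2x)\le0\text{ for all }i\}.\tag{22}$$
Let $c$ be such a function with $\{c\le0\}\ne\emptyset$, and let $s$ be a Borel selection of $\partial c$. The subgradient projection $G_c$ fixes $x$ if $c(x)\le0$, and otherwise
$$G_cx=x-\frac{c(x)}{\|s(x)\|^2}s(x).$$
In infinite dimension, $G_c-I$ need not be demiclosed at zero [7].

**Theorem 4.1** *Assume* (A1), (A2) *and* (C1)–(C4) *with $k_1=k_2=k_3=0$. Suppose that the set* (22) *has positive $\gamma$-measure, as is the case when it contains a ball. Then Theorem* 3.5 *applies with $U_i=G_{c_i}$, $S_i=G_{c_i'}$ and $T_i=G_{c_i''}$.*

*Proof* The point $G_cx$ is the projection of $x$ onto a half-space containing $\{c\le0\}$ whenever $c(x)>0$. So $G_c$ is Borel and 0-demicontractive, with fixed point set $\{c\le0\}$. □

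### 4.2 The split common null point problem

Let $M_i$ on $H_1$ and $M_i',M_i''$ on $H_2$ be maximal monotone operators. Consider
$$\Gamma=\{x:0\in M_ix,\ 0\in M_i'A_1x,\ 0\in M_i''A_2x\text{ for all }i\}.\tag{23}$$
A resolvent is firmly nonexpansive, and its fixed points are the zeros of the operator. This gives the following result.

**Theorem 4.2** *Assume* (A1), (A2) *and* (C1)–(C4) *with $k_1=k_2=k_3=0$. If the set* (23) *has positive $\gamma$-measure, then Theorem* 3.5 *applies with $U_i=(I+M_i)^{-1}$, $S_i=(I+M_i')^{-1}$ and $T_i=(I+M_i'')^{-1}$.*

### 4.3 The constrained Bayesian inverse problem

Suppose that $\gamma(\Gamma)>0$ and that $x$ has prior law $\gamma(\cdot|\Gamma)$. We observe $b=\mathcal G(x)+w$, where $w$ is an independent standard Gaussian vector in $\mathbb R^p$. The posterior law is $\pi_\Gamma$ with $h=-\frac12\|\mathcal G(\cdot)-b\|^2$.

Assumption (A2) holds if $\mathcal G$ is a bounded linear operator, since then $\langle f(x),x\rangle\le\|b\|^2/4$. It also holds if $\mathcal G$ is a bounded nonlinear mapping with a bounded Lipschitz derivative, since then $f$ is bounded and Lipschitz. In both cases Theorem 3.5 gives convergence to the posterior law, and a single run recovers the posterior mean almost surely.

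## 5 Examples for the main results

**Example 5.1** Let $H_1=H_2=\mathbb R$, $B=I$, $f\equiv1$, $S_i=T_i=I$ and $U_i=U$, where
$$Ux=\begin{cases}(x+1)/2,&x>1,\\ P_{[-1,0]}x,&x\le1.\end{cases}$$
This mapping is 0-demicontractive and $\Gamma=[-1,0]$, but $U-I$ is not demiclosed at zero. If $x_1>1$ and all $\sigma_n<1$, the deterministic algorithm (4), (5) stays in $(1,\infty)$ forever. With the noise of Corollary 3.7, the laws of $y_n$ converge in total variation to $N(1,1)$ conditioned on $[-1,0]$.

**Example 5.2** Let $H_1=L^2(0,1)$, and let $B=-d^2/ds^2$ with Dirichlet boundary conditions. Then $\gamma$ is the law of the Brownian bridge. Fix $a\ge0$ and enumerate the subintervals $I_i$ of $[0,1]$ with distinct rational endpoints. Let $P_i$ be the projection onto $\{x:\int_{I_i}(x+a)\ge0\}$.

Put $U_i=I+3(P_i-I)$ and $S_i=T_i=I$. The $U_i$ are $\frac13$-demicontractive, and
$$\Gamma=\{x:x\ge-a\text{ a.e.}\},\qquad\gamma(\Gamma)=1-e^{-2a^2}.$$
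This set has empty interior. Admissible choices are $\tau_n=1/2$, $\sigma_n=n^{-1/2}$, $\eta_{n,i}=2^{-i}$ for $i<n$, and $\eta_{n,n}=2^{1-n}$.

Let $a>0$ and $h(x)=\kappa\int_0^1\cos x(s)\,ds$, with any real $\kappa$. Then $f(x)=-\kappa\sin x$ satisfies (A2), so Theorem 3.5 applies. Part (iii) applies too. The stationary OU process solves the stochastic heat equation and is jointly continuous in space and time [27], while the minimum of the bridge equals $-a$ with probability zero.

Now let $a=0$ and $h=0$. As $a\downarrow0$, the conditioned bridges converge to the Brownian excursion [28]. Nevertheless, every sequential method that is correct on polyhedra diverges on some description of the cone $\Gamma=\{x\ge0\}$.

To see this, we exclude Case 2 in the proof of Theorem 3.11. The cone contains no line, so a limit of the net would be a point mass at some $z$. We may take $e_1\ge0$, and then $K+e_1\subset K$ for all $K\in\mathcal Q$. Let $\mathbb B$ be the ball of radius $1/3$ about $z$. The Cameron–Martin formula gives
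$$\gamma\big(K\cap(\mathbb B+e_1)\big)\ge\gamma\big((K\cap\mathbb B)+e_1\big)\ge c\,\gamma(K\cap\mathbb B),$$
with $c>0$ independent of $K$. The two balls are disjoint, so $\pi_K(\mathbb B)$ cannot tend to one.

## 6 Conclusion

Under (A1), (A2) and (C1)–(C4), the finite sums of Hanjing and Suantai, followed by a noisy viscosity step, sample every solution set of positive Gaussian measure. The limit does not depend on the Borel demicontractive mappings that describe the set. For a proper closed convex set, positive measure is exactly what excludes divergence and collapse onto an affine subspace for all such families.

The result complements the deterministic theorem of [5] and does not contain it, since that theorem allows null solution sets, nongradient contractions and bounded $B$ in infinite dimension. We have not proved a general rate of convergence. We have also not decided whether the second alternative in Theorem 3.11 can be dropped for every nonaffine set in infinite dimension.
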